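# When Does Wavelet Shrinkage Make a Graph Rougher?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether wavelet shrinkage can inflate the box counts of a graph or the total variation of a function. For periodic functions in any dimension, and Daubechies wavelets with at least two vanishing moments, the inflation is bounded at all box sizes at once if the sequence of thresholds meets every modulus of continuity a uniformly bounded number of times. For continuously differentiable wavelets this condition is also necessary. It holds for thresholds matched to white noise and fails for those matched to fractional Brownian motion. In the Gaussian white noise model, with probability tending to one, universal soft thresholding multiplies box counts and total variation by at most a constant. It also estimates the length of the graph of every absolutely continuous function consistently.

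*Keywords:* BOUNDED VARIATION; BOX COUNTING; FRACTAL FUNCTION; THRESHOLDING; WAVELETS.

## 1 Introduction

A rough profile is often denoised before its length or fractal dimension is measured. The measurement is then made on the graph of the estimate, so one wants to know that the roughness seen there comes from the object. For wavelet shrinkage this is not obvious. Deleting a wavelet destroys cancellation between resolution levels and leaves ripples, and ripples from many levels might accumulate.

Wang (1997) showed that, at suitable levels, the sums of the absolute thresholded coefficients have the same growth exponent as those of the true coefficients. He interpreted this as preservation of fractal dimension. These sums do not determine the box dimension in general (Jaffard 1998; Kamont and Wolnik 1999). Jaffard gave a correct wavelet formula for the upper box dimension, but it concerns the limiting exponent. We ask about the counts themselves: *can the denoised graph need many more boxes than the true graph, at any box size?*

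Donoho (1995) proved that the soft-threshold estimate is, with high probability, as smooth as the true function in a wide range of norms for which wavelets are an unconditional basis. That argument does not reach length or total variation, and a level-by-level bound loses a factor $\log n$. Tao (1996) obtained a pointwise maximal inequality for thresholding.

The closest result is the theorem of Bechler, DeVore, Kamont, Petrova and Wojtaszczyk (2007), conjectured by Meyer (2001). In dimension $d\ge2$, keeping the largest terms of a wavelet expansion, with size measured by total variation, increases total variation by at most a constant factor. The Haar case is due to Cohen, DeVore, Petrushev and Xu (1999) and Wojtaszczyk (2003). This selection rule agrees with the rule used against white noise only when $d=2$, and the theorem does not cover curves.

The present paper determines which threshold sequences are safe. The answer depends on one number, which counts how often the thresholds can meet a modulus of continuity. If it is finite, box counts and total variation grow by at most a constant factor, in every dimension. If it is infinite and the wavelet is $C^1$, neither is controlled. The positive result includes periodic forms of the theorem of Bechler et al. and of the weak-type inequality of Cohen, Dahmen, Daubechies and DeVore (2003). Its proof uses neither.

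Sections 2 and 3 collect facts on roughness and wavelets. Section 4 proves the upper bound and its statistical consequences. Two examples in Section 5 prove the converse, and Section 6 contains remarks.

## 2 Measures of Roughness

The functions to be estimated are integrable on $[0,1]^d$ and have period one in each variable. Their integrals and norms are taken over one period unless a domain is shown. The total variation $TV(f)$ is the sum of the masses of the measures $\partial_1f,\dots,\partial_df$, and is infinite if these are not all measures. For $0<\epsilon\le1$ put

$$osc_\epsilon(f,x)=\sup\{|f(y)-f(z)|:\ y,z\in x+(-\epsilon,\epsilon)^d\},\qquad V_\epsilon(f)=\int osc_\epsilon(f,x)\,dx,$$

and use the same notation for larger radii. If $f$ is continuous, the number $N_\epsilon(f)$ of boxes of side $\epsilon$ needed to cover its graph satisfies

$$N_\epsilon(f)\asymp \epsilon^{-d}+\epsilon^{-d-1}V_\epsilon(f), \tag{1}$$

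with constants depending only on $d$ (see Tricot 1995, chapter 12, for curves). The fractal dimension is $\Delta(f)=\lim_{\epsilon\to0}\log N_\epsilon(f)/|\log\epsilon|$, when the limit exists. By (1), box counts can be compared by comparing the seminorms $V_\epsilon$. Covering a cube by overlapping smaller ones gives, for fixed $r\geq 1$,

$$V_{r\epsilon}(f)\le C_rV_\epsilon(f). \tag{2}$$

For a cube $R$ of side $\ell$, the mean oscillation obeys the Poincaré inequality

$$\Omega(f,R):=\inf_b\frac1{|R|}\int_R|f-b|\le C\,\ell^{1-d}\,|\nabla f|(R). \tag{3}$$

## 3 Wavelets

Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet with at least two vanishing moments and support $[0,L]$, where $L$ is an integer. With three or more vanishing moments they are $C^1$ (Daubechies 1992, chapter 7). With two they are absolutely continuous, because the cascade algorithm contracts second differences in $\ell^1$ by the factor $\sqrt3/2$.

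Let $\psi^e$ run over the $2^d-1$ tensor product wavelets. For $\lambda=(j,k,e)$, let $\psi_\lambda$ be the periodization of $\psi^e(2^jx-k)$, and write $|\lambda|=j$. We normalize by height, so that

$$c_\lambda=2^{jd}\int f\psi_\lambda,\qquad P_jf=\int f+\sum_{|\lambda|<j}c_\lambda\psi_\lambda .$$

The usual orthonormal coefficient is $2^{-jd/2}c_\lambda$. We have $|\psi_\lambda|\le C$ and $TV(\psi_\lambda)\le C2^{-j(d-1)}$.

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ in $[0,1)^d$. For $Q\in\mathcal D_j$, let $Q^*$ be the concentric cube of side $(2L+1)2^{-j}$, and put $\Omega_Q=\Omega(f,Q^*)$. Only boundedly many wavelets and scaling functions of level $j$ meet $Q$, and their coefficients depend only on $f$ in $Q^*$. Wavelets annihilate constants, and the scaling function expansion $P_j$ reproduces them. Hence, for every $\psi_\lambda$ of level $j$ whose support meets $Q$ and every constant $b$,

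$$|c_\lambda|\le C_0\Omega_Q,\qquad \int_Q|\nabla P_jf|\le C2^{-j(d-1)}\Omega_Q, \tag{4}$$

$$\sup_Q|P_jf-b|\le \frac{C}{|Q^*|}\int_{Q^*}|f-b|. \tag{5}$$

Summing (4) over $Q$ and using (3) or (2) gives

$$TV(P_jf)+2^{-j(d-1)}\sum_{|\lambda|=j}|c_\lambda|\le C\min\{TV(f),\,2^jV_{2^{-j}}(f)\}. \tag{6}$$

If $h=P_jh$, then (5) bounds $osc_{2^{-j}}(h,x)$ by $C\,\Omega(h,R)$, where $R$ has centre $x$ and side $(2L+4)2^{-j}$. Applying (3) and integrating in $x$, we get

$$V_{2^{-j}}(h)\le C2^{-j}\,TV(h)\qquad\text{if } h=P_jh. \tag{7}$$

## 4 Roughness of the Wavelet Estimate

Fix positive thresholds $u=(u_j)_{j\ge0}$ and a number $K\ge2$. We call

$$g=\text{constant}+\sum_{|\lambda|\le J}a_\lambda\psi_\lambda$$

a *$(u,K)$-shrinkage* of $f$ if, for $|\lambda|=j\le J$,

$$|a_\lambda-c_\lambda|\le Ku_j,\qquad\text{and}\qquad a_\lambda=0\ \text{ whenever }\ |c_\lambda|\le u_j/K. \tag{8}$$

The soft rule $\mathrm{sign}(c)(|c|-u_j)_+$ and the hard rule $c\,1\{|c|>u_j\}$ satisfy (8) with $K=2$. They still do so if each coefficient is first perturbed by at most $u_j/2$.

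A *modulus* is a positive sequence with $\omega_j/2\le\omega_{j+1}\le\omega_j$. This is how a modulus of continuity behaves at the points $2^{-j}$. Put

$$U_j=[u_j^-,u_j^+],\qquad u_j^-=\min(u_j,u_{j+1}),\qquad u_j^+=2\max(u_j,u_{j+1}).$$

Call $j$ a *contact* of $\omega$ if $\omega_j\in U_j$, and define the *contact number*

$$\kappa=\kappa(u)=\sup_{\omega\ \mathrm{a\ modulus}}\#\{j:\omega_j\in U_j\}. \tag{9}$$

It is at least one, and it is unchanged when $u$ is multiplied by a constant.

For example, let $u_j=2^{-jH}$. If $H<0$, then $\omega_j/u_j$ decreases at least geometrically for every modulus, and $\kappa\le2+1/|H|$. If $H>1$, it increases at least geometrically, and again $\kappa<\infty$. If $0\le H\le1$, then $u$ is itself a modulus and $\kappa=\infty$.

**Theorem 1** *Suppose that $\kappa(u)<\infty$. Every $(u,K)$-shrinkage $g$ of $f$ satisfies*

$$TV(g)\le C\kappa\,TV(f),\qquad V_\epsilon(g)\le C\kappa\,V_\epsilon(f)\quad\text{for all }0<\epsilon\le1, \tag{10}$$

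*where $C$ depends only on $d$, $\psi$ and $K$. In particular, $N_\epsilon(g)\le C\kappa N_\epsilon(f)$ if $f$ is continuous.*

The proof rests on two lemmas. Since $u_j^+\ge2u_j^-$,

$$\text{if $U_j$ meets $[s,2s]$, then it contains $s$ or $2s$.} \tag{11}$$

Let $q=\max(1/2,\,1-1/d)$ and

$$F_j(x)=\min\{x^2/u_j^-,\ x,\ (u_j^+)^{1-q}x^q\},\qquad x\ge0.$$

Then $F_j(x)/x^q$ is nondecreasing and $F_j(x)/x^2$ is nonincreasing. Also, for $r\ge1$,

$$\min(x,u_j^+)\le rF_j(x)\qquad\text{if } x\ge u_j^-/r. \tag{12}$$

**Lemma 1** *For a finite positive measure $\mu$ on $[0,1)$ of mass $\|\mu\|$,*

$$\sum_{j\ge0}\sum_{|I|=2^{-j}}F_j\{\mu(I)\}\le C\kappa\|\mu\|,$$

*where $I$ runs over dyadic intervals.*

*Proof.* We first show that

$$\sum_j\sum_{|I|=2^{-j}}\mu(I)\,1\{\mu(I)\in U_j\}\le6\kappa\|\mu\|. \tag{13}$$

Give each interval counted here the label $(j,v)$, where $v$ is the integer with $2^v\le\mu(I)<2^{v+1}$. Order the labels by

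$$(j,v)\preceq(j',v')\quad\text{if}\quad 0\le v-v'\le j'-j.$$

Along a finite chain, interpolate $v$ linearly in $j$ and extend it by constants. Then $\omega=2^v$ is a modulus. By (11), each member of the chain gives a contact of $\omega$ or of $2\omega$, so chains have at most $2\kappa$ members. Grouping labels by the length of the longest chain ending at them divides them into at most $2\kappa$ antichains (Mirsky 1971).

Fix one antichain. Let $I$, with label $(j,v)$, be maximal under inclusion among the intervals labelled in it. If $I'\subsetneq I$ has label $(j',v')$ in the same antichain, then $v'\le v$, and incomparability forces

$$r=(j+v)-(j'+v')\ge1.$$

Labels with equal $j'+v'$ are comparable, so $r$ determines $(j',v')$. The subintervals of $I$ with this label have total mass at most

$$2^{j'-j}2^{v'+1}=2^{v+1-r}\le2^{1-r}\mu(I).$$

Thus $I$ and its subintervals contribute at most $3\mu(I)$. The maximal intervals are disjoint, and (13) follows.

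Finally,

$$F_j(x)\le2x\sum_{r\in\mathbb Z}2^{-(1-q)|r|}\,1\{2^rx\in U_j\},$$

as one sees by taking the $r$ of least absolute value with $2^rx\in U_j$. Apply (13) to each measure $2^r\mu$, divide by $2^r$, and sum with these weights. □

**Lemma 2** *For every $f$,*

$$\sum_{j\ge0}2^{-j(d-1)}\sum_{Q\in\mathcal D_j}F_j(\Omega_Q)\le C\kappa\,TV(f).$$

*Proof.* By mollification and Fatou's lemma we may take $f$ smooth. Fix $Q\in\mathcal D_j$ with $\Omega_Q>0$, and let $\langle\cdot\rangle$ denote the average over $Q^*$. Let $w_i(x)$ be the integral of $|\partial_if|$ along the segment of $Q^*$ through $x$ in direction $i$. We claim that

$$\Omega_Q^q\le2S,\qquad S=\sum_{i=1}^d\langle w_i^q\rangle. \tag{14}$$

This is clear for $d=1$, so let $d\ge2$ and $q=(d-1)/d$. Passing from $x$ to $y$ one coordinate at a time shows that the average of $|f(x)-f(y)|^q$ over $Q^*\times Q^*$ is at most $S$. Hence $h=|f-b|^q$ has $\langle h\rangle\le S$ for some constant $b$.

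Let $h_i(x)$ be the maximum of $h$ on the segment through $x$ in direction $i$. It exceeds the mean of $h$ on that segment by at most $w_i^q$, so $\langle h_i\rangle\le2S$. Since $h_i$ does not depend on $x_i$, the functional Loomis–Whitney inequality (Gagliardo 1958) gives the middle inequality in

$$\langle|f-b|\rangle\le\Big\langle\prod_ih_i^{1/(d-1)}\Big\rangle\le\prod_i\langle h_i\rangle^{1/(d-1)}\le(2S)^{1/q}.$$

This proves (14).

Put $s=(4d)^{-1/q}\Omega_Q$. By (14), some $i$ has $\langle w_i^q\rangle\ge2s^q$, and therefore $\langle w_i^q1\{w_i\ge s\}\rangle\ge s^q$. The two monotonicity properties of $F_j$ give

$$\langle F_j(w_i)\rangle\ge F_j(s)\ge F_j(\Omega_Q)/C.$$

Let $\mu_{i,x'}$ have density $|\partial_if|$ on the line in direction $i$ with remaining coordinates $x'$. Then $w_i$ is the sum of $\mu_{i,x'}(I)$ over $2L+1$ dyadic intervals of length $2^{-j}$. Since $F_j(rx)\le r^2F_j(x)$ for $r\ge1$, and the cubes $Q^*$ have bounded overlap,

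$$2^{-j(d-1)}\sum_{Q\in\mathcal D_j}F_j(\Omega_Q)\le C\sum_i\int\sum_{|I|=2^{-j}}F_j\{\mu_{i,x'}(I)\}\,dx'.$$

Sum over $j$ and apply Lemma 1 on each line. The result follows from $\sum_i\int\|\mu_{i,x'}\|\,dx'=TV(f)$. □

*Proof of Theorem 1.* Let $g_j$ and $f_j=P_{j+1}f-P_jf$ be the parts of $g$ and $f$ at level $j$. Call $Q\in\mathcal D_j$ *active* if $\Omega_Q>u_j/(C_0K)$, and let $\chi_j$ be the indicator of the union of the active cubes of level $j$. By (4) and (8), $g_j$ vanishes on the other cubes. Thus $\nabla g=\sum_j\chi_j\nabla g_j$ almost everywhere. As $P_0f$ is constant, summation by parts gives

$$\nabla g=\sum_{j=0}^J\chi_j\nabla(g_j-f_j)+\sum_{j=0}^{J-1}(\chi_j-\chi_{j+1})\nabla P_{j+1}f+\chi_J\nabla P_{J+1}f. \tag{15}$$

We bound the $L^1$ norms of the three terms. The last is at most $C\,TV(f)$ by (6). In the first, an active $Q\in\mathcal D_j$ contributes at most $C2^{-j(d-1)}u_j$ by (8), and $u_j\le CF_j(\Omega_Q)$ by (12).

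The second term involves the pairs of a cube $Q\in\mathcal D_j$ and a child $Q'$ of which exactly one is active. By (4), such a pair contributes at most $C2^{-j(d-1)}\Omega_{Q'}$. Note that $\Omega_{Q'}\le2^d\Omega_Q$. Since one cube is active, $\Omega_Q\ge u_j^-/C$. Since one is inactive, $\Omega_{Q'}\le Cu_j^+$. So (12) gives

$$\Omega_{Q'}\le C\min(\Omega_Q,u_j^+)\le CF_j(\Omega_Q).$$

Lemma 2 now proves the first inequality in (10).

For the second, (2) allows us to take $\epsilon=2^{-m}$. Write $g=g^{lo}+g^{hi}$, where $g^{hi}$ contains the levels $j\ge m$. The function $g^{lo}$ is a $(u,K)$-shrinkage of $P_mf$. By (7), the first inequality and (6),

$$V_\epsilon(g^{lo})\le C\epsilon\,TV(g^{lo})\le C\kappa\epsilon\,TV(P_mf)\le C\kappa V_\epsilon(f). \tag{16}$$

For $g^{hi}$ we adapt the pointwise argument of Tao (1996). Fix $x$, and put $M(x)=osc_{(L+2)\epsilon}(f,x)$ and $s=C_0KM(x)$. By (4) and (8), only the levels in

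$$\mathcal E=\{j:\ m\le j\le J,\ u_j<s\}$$

contribute to $g^{hi}(x)$.

Constant sequences are moduli. Hence $u$ crosses the value $s$ at most $\kappa$ times, and $\mathcal E$ consists of at most $\kappa+1$ runs of consecutive integers. For the same reason each interval $(t/2,t]$ contains $u_j$ for at most $\kappa$ indices, so $\sum_{\mathcal E}u_j\le2\kappa s$.

On each run the sum of the $f_j(x)$ telescopes, and (5) gives $|P_jf(x)-f(x)|\le CM(x)$ for $j\ge m$. Therefore

$$|g^{hi}(x)|\le\Big|\sum_{j\in\mathcal E}f_j(x)\Big|+C\sum_{j\in\mathcal E}u_j\le C\kappa M(x). \tag{17}$$

It follows that $V_\epsilon(g^{hi})\le C\kappa V_{(L+3)\epsilon}(f)$. Together with (2) and (16), this completes the proof. □

Now consider the Gaussian white noise model. With $n=2^{d(J+1)}$, we observe

$$y_\lambda=c_\lambda+\sigma_jz_\lambda,\qquad \sigma_j=\sigma\,2^{jd/2}n^{-1/2},\qquad|\lambda|=j\le J, \tag{18}$$

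where the $z_\lambda$ are independent standard normal variables. For $d=1$ this is equation (11) of Wang (1997) in our normalization. Put $\tau=(2\log n)^{1/2}$. The estimate $\hat f$ has coefficients $a_\lambda$ obtained by thresholding $y_\lambda$ at $u_j=A\tau\sigma_j$. Its constant term plays no part. The choice $A=1$ is the universal threshold.

**Theorem 2** *Use the soft rule with $A\ge1$ or the hard rule with $A>1$. For every $f$, with probability at least $1-C(\log n)^{-1/2}$,*

$$TV(\hat f)\le C\,TV(f),\qquad V_\epsilon(\hat f)\le C\,V_\epsilon(f)\quad\text{for all }0<\epsilon\le1.$$

*The constant depends only on $d$, $\psi$ and $A$.*

*Proof.* The thresholds correspond to $H=-d/2$, so $\kappa\le4$. The event $\max|z_\lambda|\le\tau$ fails with probability at most $(\pi\log n)^{-1/2}$, and we work on this event. Then $|a_\lambda-c_\lambda|\le2u_j$. If $A>1$, condition (8) holds with $K=\max\{2,A/(A-1)\}$, and Theorem 1 applies.

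Let $A=1$ and use the soft rule, so that $|a_\lambda|\le|c_\lambda|$. Let $w$ be the sum of the terms of $\hat f$ with $|c_\lambda|\le u_j/2$. Then $\hat f-w$ is a $(u,2)$-shrinkage of $f$, and it remains to bound $w$. Its coefficients are at most $|c_\lambda|\xi_\lambda$ in absolute value, where $\xi_\lambda=1\{|z_\lambda|>\tau/2\}$ and $E\xi_\lambda\le n^{-1/4}$. Consider two further events:

(a) $\sum_{|\lambda|=j}|c_\lambda|\xi_\lambda\le(J+1)^{-1}\sum_{|\lambda|=j}|c_\lambda|$ for every $j\le J$;

(b) no point lies in the supports of five wavelets with $\xi_\lambda=1$.

By Markov's inequality, (a) fails with probability at most $(J+1)^2n^{-1/4}$. There are at most $Cn(J+1)^4$ sets of five wavelets whose supports share a point, as one sees by choosing the finest member first. So (b) fails with probability at most $C(J+1)^4n^{-1/4}$.

Split $w=w^{lo}+w^{hi}$ at any level $m$. By (a), and (6) applied to $P_mf$, we have $TV(w^{lo})\le C\,TV(P_mf)$. Taking $m=J+1$ gives $TV(w)\le C\,TV(f)$. By (b) and (4), $|w^{hi}(x)|\le CM(x)$. The steps in (16) and after (17) now give $V_\epsilon(w)\le CV_\epsilon(f)$. □

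**Corollary** *Under the conditions of Theorem 2, with $\sigma$ fixed, suppose that $f$ has an integrable weak gradient. Then $TV(\hat f-f)\to0$ in probability. In particular, the length or surface area of the graph of $\hat f$ converges in probability to $\int(1+|\nabla f|^2)^{1/2}$.*

*Proof.* We have $TV(f-P_mf)\to0$. For smooth $f$ this follows from (4) and Taylor's formula, because $P_m$ reproduces affine functions locally. The general case follows by density and (6).

Fix $m$. The finitely many coefficients of $\hat f$ below level $m$ converge in probability to those of $f$. When $\max|z_\lambda|\le\tau$, the remaining levels form the estimate that the same noise would produce from $f-P_mf$. By Theorem 2,

$$TV(\hat f-f)\le(C+1)\,TV(f-P_mf)+o_p(1).$$

Let $m\to\infty$. The last assertion holds because $(1+|v|^2)^{1/2}$ is Lipschitz in $v$. □

Theorem 2 also turns the result of Wang (1997) into a statement about the graph. Let $d=1$, let $f$ be continuous, and suppose that

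$$\Delta(f)=1+\lim_{j\to\infty} j^{-1}\log_2\sum_{|\lambda|=j}|c_\lambda|.$$

Wang proved that the universally thresholded coefficients give the same limit, in probability, along any $j_n\to\infty$ with $j_n\le\log_2n/\{5-2\Delta(f)+\eta\}$, where $\eta>0$. Apply (6) to $\hat f$ for a lower bound and Theorem 2 for an upper bound. For the soft rule we obtain

$$j_n^{-1}\log_2N_{2^{-j_n}}(\hat f)\to\Delta(f)\quad\text{in probability.}$$

## 5 Examples

Two constructions show that a finite contact number is necessary, whichever rule satisfying (8) is used.

**Theorem 3** *Suppose that $\psi$ is $C^1$ and $\kappa(u)=\infty$. For all $K\ge2$ and $R>0$ there is a nonconstant Lipschitz function $f$ with the following property. Every $(u,K)$-shrinkage $g$ of $f$ with $J$ large enough satisfies $TV(g)\ge R\,TV(f)$, and $V_\epsilon(g)\ge R\,V_\epsilon(f)$ for all sufficiently small $\epsilon$.*

*Proof.* It suffices to prove the assertion about $TV$ for $d=1$. Indeed, suppose that $f$ depends only on $x_1$, and let $\bar g$ be the average of $g$ over the other variables. The coefficients of $\bar g$ are averages of coefficients $a_\lambda$ with a common $c_\lambda$, so $\bar g$ is a one-dimensional shrinkage of $f$. Moreover $TV(g)\ge TV(\bar g)$, and

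$$V_\epsilon(g)\ge\int|\bar g(x+\epsilon)-\bar g(x)|\,dx=\epsilon\{TV(\bar g)+o(1)\},\qquad V_\epsilon(f)\le2\epsilon\,TV(f).$$

So let $d=1$, and put

$$\kappa_1=\sup_{s>0}\#\{j:s2^{-j}\in U_j\}.$$

For each integer $m$ we construct $f$ with $TV(g)\ge c\,m\,TV(f)$, where $c>0$ depends only on $\psi$ and $K$.

**Example 1: a staircase, for $\kappa_1<\infty$.** Let $\Psi(x)=\int_x^\infty\psi$, which is supported in $[0,L]$. Integration by parts gives

$$c_{j,k}=\int_{\mathbb R}\Psi(2^jx-k)f'(x)\,dx. \tag{19}$$

There is an integer $l$ with $\beta=|\Psi(l)|>0$. Otherwise $1_{[0,1]}$ would be orthogonal in $L^2(\mathbb R)$ to all wavelets of levels $j\ge0$. It would then be a finite combination of translates of the continuous function $\phi$, which is impossible.

Choose $0<\delta<1/4$ so that

$$|\Psi(l+x)|\ge\beta/2,\qquad|\Psi(x)|\le\beta/(16K^2)\qquad(0\le x\le4\delta). \tag{20}$$

Since $0$ belongs to the support of $\psi$, there is $\xi\in(0,\delta)$ with $\Psi(\xi)\ne0$. Put $\rho=\min(\delta,1/m)$.

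For any modulus the slopes $2^j\omega_j$ are nondecreasing. By (11), at most $2\kappa_1$ of its contacts have slopes in a given interval $[s,2s]$. As $\kappa=\infty$, some modulus has contacts $j_1<\dots<j_m$ whose successive slopes increase by a factor of at least $4(2L+1)/\rho$, with $j_1$ as large as we please.

Let $h_i$ be the power of two in $[4K\omega_{j_i}/\beta,\ 8K\omega_{j_i}/\beta)$. Then $n_i=h_i/h_{i+1}$ is a positive integer, and

$$2(2L+1)\,n_i\,2^{-j_{i+1}}\le\rho\,2^{-j_i}. \tag{21}$$

For $j=j_i$, write $\{j,j+1\}=\{p,p'\}$ with $u_{p'}\le u_p$. Then $u_{p'}\le\omega_j\le2u_p$. A *block* of generation $i$ is an interval $2^{-j}[k-L,k+L]$ with $k$ an integer. Its *core* is $[x_0,x_0+\rho2^{-j}]$, where $x_0=2^{-j}k+2^{-p}\xi$.

Start with one block of generation 1 inside $(0,1/2)$. In each core of generation $i<m$, place $n_i$ disjoint blocks of generation $i+1$, as (21) permits. Let $f$ rise linearly by $h_m$ across each core of generation $m$, stay constant elsewhere on $[0,1/2]$, and return linearly to its initial value on $[1/2,1]$. Then $TV(f)=2h_1$. There are $h_1/h_i$ blocks of generation $i$. On each of them $f'$ is nonnegative, vanishes off the core, and has integral $h_i$.

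For such a block put $t=x-2^{-j}k$, and define

$$X(x)=\Psi(2^{p'}t+l)-\frac{\Psi(2^{p'-p}\xi+l)}{\Psi(\xi)}\,\Psi(2^pt).$$

This function is supported in the block and bounded by $C$. It vanishes at $x_0$ and has Lipschitz constant at most $C2^j$, so $|X|\le C\rho$ on the core.

By (19), $\Psi(2^{p'}t+l)$ and $\Psi(2^pt)$ represent coefficients $c'$ and $c$ of $f$ at levels $p'$ and $p$. On the core both $2^{p'}t$ and $2^pt$ lie in $[0,4\delta]$. Hence (20) gives

$$|c'|\ge\beta h_i/2\ge2Ku_{p'},\qquad|c|\le\beta h_i/(16K^2)\le u_p/K.$$

By (8), the shrinkage erases $c$ and retains at least half of $c'$. Applying (19) to $g$, we find $|\int Xg'|\ge\beta h_i/4$. Summation over all blocks of all generations yields

$$m\beta h_1/4\le TV(g)\,\sup_x\sum|X(x)|.$$

A point lies in at most one block of each generation, and it lies in the core of each of these blocks except possibly the smallest. So the supremum is at most $C(1+m\rho)\le2C$. Thus $TV(g)\ge c\,m\,TV(f)$.

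**Example 2: concentrating the slope, for $\kappa_1=\infty$.** This construction imitates the double-or-nothing martingale used to show that the Haar basis is conditional in $L^1$.

Let $M$ and $G$ be integers, to be fixed below in terms of $m$, $K$ and $\psi$ only. Some modulus $s2^{-j}$ has $M$ contacts that exceed $G$ and are more than $G$ apart. Dividing $u$, $f$ and $g$ by $s$, we may assume that $s=1$.

Fix a power of two $L'\ge L$. The *cells* of level $p$ are the intervals $2^{-p}[k,k+L']$ with $k$ a multiple of $L'$. We build $f$ in steps, starting from zero. Each step takes the next contact $j$, chooses $p\in\{j,j+1\}$, and adds $b2^{-p}\psi(2^px-k)$ on selected cells. Since $2^{-j}\in U_j$, two kinds of step are available.

* An *erased step* has $u_p\ge2^{-p-1}$ and $0<b\le1/(2K)$. By (8), it contributes nothing to $g$.
* A *retained step* has $u_p\le2^{1-p}$ and $b\ge4K$. Each of its terms appears in $g$ multiplied by a number in $[1/2,3/2]$.

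Write $W=2+f'$, so that $\int W=2$ at all times. With norms taken on $\mathbb R$, put

$$\gamma=\|\psi'\|_\infty,\qquad b_0=\min\Big(\frac1{2K},\frac1{2\gamma}\Big),\qquad\eta=\min\Big(\frac12,\frac{b_0\|\psi'\|_2^2}{4\|\psi'\|_1}\Big).$$

Suppose for now that, before each step, $W$ oscillates by at most $\eta$ on every cell of that step.

A *round* with parameter $T\ge\max(1,8K\gamma)$ starts from $0\le W\le T$. As long as the set $Z=\{1\le W\le T\}$ has measure greater than $1/(2T)$, make an erased step with $b=b_0$ on all cells meeting $Z$. This preserves $0\le W\le T+1$. Since $\int\psi'=0$, each selected cell increases $\int W^2$ by at least

$$2^{-p}\big(b_0^2\|\psi'\|_2^2-2b_0\eta\|\psi'\|_1\big)\ge2^{-p}b_0^2\|\psi'\|_2^2/2.$$

A step therefore increases $\int W^2$ by at least $1/(CT)$. But $\int W^2\le2(T+1)$, so these steps stop after at most $CT^2$ have been made.

At that time $\int_{\{W>T\}}W\ge2-1-1/2=1/2$. End the round with a retained step with $b=T/(2\gamma)$ on the cells meeting $\{W>T\}$. Before this step $W\ge T/2$ on their union $Y$, and hence

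$$1/(4T)\le|Y|\le4/T.$$

After it, $0\le W\le3T$. The contribution $w$ of the round to $g'$ is supported in $Y$ and satisfies

$$|w|\le T,\qquad\|w\|_1\ge c_1:=\|\psi'\|_1/(16\gamma L').$$

Perform $m$ rounds with $T=B,B^2,\dots,B^m$, where $B=\max(3,\,8K\gamma,\,1+16/c_1)$. Their contributions satisfy

$$\Big\|\sum_{i\le r}w_i\Big\|_1-\Big\|\sum_{i<r}w_i\Big\|_1\ge c_1-\frac8{B^r}\sum_{1\le i<r}B^i\ge\frac{c_1}2.$$

Zero coefficients of $f$ remain zero in $g$. Hence $TV(g)\ge c_1m/2$, while $TV(f)=\int|W-2|\le4$.

It remains to fix $M$ and $G$. The bounds above on the number of steps and on $b$ depend only on $m$, $K$ and $\psi$. Take $M$ larger than the bound on the number of steps. Before a step at level $p$, the function $W-2$ is a sum of at most $M$ functions $b\sum_k\psi'(2^{p_0}x-k)$, each with nonoverlapping terms and $p_0\le p-G$. Since $\psi'$ is uniformly continuous, a sufficiently large $G$ makes the oscillation of $W$ on every cell at most $\eta$. □

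## 6 Discussion

Suppose that the standard deviations in (18) are instead proportional to $2^{-jH}$, and take $A>1$. The proof of Theorem 2 then uses only a union bound, so the $z_\lambda$ may be dependent. Its conclusion holds for every $H\notin[0,1]$, with a constant that also depends on $H$. This covers the scaling $-1/2<H<0$ of the long-memory errors in Wang (1996). For $0\le H\le1$ and a $C^1$ wavelet, Theorem 3 shows that no constant works for all $f$ and $n$. The range $0<H<1$ is the scaling of fractional Brownian motion. Apart from the endpoints, power-law thresholds thus fail exactly when the noise scales like a continuous fractal function.

The selection rule of Bechler et al. (2007) corresponds to $H=1-d$. The criterion accounts for their restriction to $d\ge2$, since $d=1$ gives the forbidden endpoint $H=0$.

Since $F_j(u_j)=u_j$, Lemma 2 implies

$$\sum_j2^{-j(d-1)}u_j\,\#\{Q\in\mathcal D_j:\Omega_Q>u_j\}\le C\kappa\,TV(f).$$

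For power laws this is the periodic form of the inequality of Cohen et al. (2003), which they proved with the coarea formula and a classification of cubes. Brezis, Seeger, Van Schaftingen and Yung (2024) reduced related inequalities for difference quotients to one dimension. For mean oscillations, the exponent $q<1$ in (14) makes such a reduction possible.

When $A>1$, the estimate $\hat f$ is a shrinkage of every function $h$ whose coefficients lie within $\tau\sigma_j$ of the data. By Theorem 1, $TV(\hat f)$ is at most a constant times the least total variation of such an $h$, and the same is true of every $V_\epsilon$. Minimizing total variation under constraints of this kind is the method studied by del Álamo, Li and Munk (2021). Plain thresholding meets the constraints widened by the factor $A$, with total variation at most a constant multiple of that minimum.

The bounds are necessarily one-sided, because features below the threshold are erased. We have not determined the best constants, nor treated boundary-corrected wavelets or the hard rule at exactly $A=1$. For the wavelet with two vanishing moments, Example 1 remains valid, but the case $\kappa_1=\infty$ of the converse is not settled here.
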